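# On Weak Regret for Dueling Bandits with Stochastic Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed dueling bandits with i.i.d. contexts from an unknown distribution, where the Condorcet winner at each context is given by an unknown policy from a class $\Pi$. Under weak regret, a round is free when the winner is one of the two arms shown. We determine exactly which classes have sublinear minimax weak regret. They are the classes with finite *bystander dimension* $D$, a parameter that we introduce. It is at most the Natarajan dimension $d$, and it can be finite when $d$ is infinite.

For every class, we obtain weak regret $\tilde O(\sqrt{KDT})$. We prove a lower bound of order $\min\{T,\sqrt{DT}\}$ when preferences may depend on past duels. For stationary preferences, the lower bound is of order $D^{1/2-\alpha}\sqrt T$ for any fixed $\alpha>0$ and $T\ge D$, and it is linear when $D=\infty$.

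When the winner has a fixed positive gap, weak regret is bounded for finite classes and is $O(\log^2T)$ whenever $d<\infty$, although strong regret can be $\Omega(\sqrt T)$. For stationary preferences with gap $1/8$, the possible exponents of $T$ in the minimax weak regret are exactly $[0,1/2]\cup\{1\}$. Our results are statistical, and the algorithms are not computationally efficient in general.

## 1 Introduction

In a dueling bandit problem, a learner shows two arms and observes which one wins a noisy comparison. A Condorcet winner is an arm that beats every other arm on average. Strong regret charges the learner for both arms shown, whereas weak regret charges only for the better one [24]. Weak regret suits recommendation, where one good option is enough. Saad, Carpentier, Kocák and Verzelen [17] showed that its minimax order is $K/\delta$ for long horizons, when the winner has gap $\delta$.

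That result concerns users who all share a favourite arm. In recommendation, the favourite depends on the user, and the learner must generalize through a class of policies. We ask which classes can be learned under weak regret, and at what rate.

The second slot now has two uses. It can *hedge* between two plausible winners, or it can *test* a challenger. These uses conflict. Suppose that every user prefers arm 1 or arm 2, in an arbitrary way. No learner can predict the favourite of a new user, yet showing $\{1,2\}$ gives zero weak regret. Now add one more possibility: every user prefers arm 3. To refute it, the learner must compare arm 3 with a favourite that it cannot predict. We will see that this single extra policy makes the weak regret linear.

Our main result is that, for i.i.d. contexts and finitely many arms, this example is the only obstruction. The size of the largest copy of it in a class determines the minimax weak regret up to $\sqrt K$ and logarithmic factors, when preferences may vary over time.

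## 2 Problem setting

There are $K\ge3$ arms, a context space $\mathcal X$ and a known nonempty class $\Pi\subseteq[K]^{\mathcal X}$. We take $\mathcal X$ countable to avoid questions of measurability. A *pair* is a two-element subset of $[K]$. The letter $c$ denotes positive numerical constants.

At round $t$, a context $x_t$ is drawn from an unknown distribution, independently of the past. The environment chooses a skew-symmetric gap matrix $\Delta_t\in[-1/2,1/2]^{K\times K}$, which may depend on $x_t$ and on the past. The learner sees $x_t$, selects $(I_t,J_t)$ and observes $X_t\sim\mathrm{Ber}(1/2+\Delta_t(I_t,J_t))$. Its weak regret against $\pi\in\Pi$ is
$$R_T^{(w)}(\pi):=\mathbb E\sum_{t=1}^T\min\{\Delta_t(\pi(x_t),I_t),\ \Delta_t(\pi(x_t),J_t)\}.$$
The strong regret $R_T^{(s)}(\pi)$ uses the average of the two terms instead of their minimum.

**Assumption 2.1 (Condorcet environment).** *There is a fixed $\pi^*\in\Pi$ such that $\Delta_t(\pi^*(x_t),k)>0$ for all $t$ and all $k\ne\pi^*(x_t)$.*

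In this case we write $R_T^{(w)}=R_T^{(w)}(\pi^*)$, and similarly for strong regret. The environment has *gap* $\delta$ if all these entries are at least $\delta$. It is *stationary* if $\Delta_t$ is a fixed function of $x_t$. We assume no transitivity and no link function. The setting of [17] is the stationary case with one context.

**Definition 2.2.** A finite set $S\subseteq\mathcal X$ is *shattered along* pairs $(f_x)_{x\in S}$ if every element of $\prod_{x\in S}f_x$ is the restriction of a policy in $\Pi$. A *bystander* is a policy $h\in\Pi$ with $h(x)\notin f_x$ for all $x\in S$.

The Natarajan dimension $d$ is the supremum of the sizes of shattered sets. The **bystander dimension** $D$ is the supremum of the sizes of sets shattered along pairs that have a bystander.

Clearly $D\le d$. Three examples show how the two can compare.

- If $\Pi$ contains three constant policies, then $D\ge d/3$, because every pair omits one of the three arms.
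- Let $\Pi$ consist of the policies that leave $\{1,2\}$ on at most $s$ contexts. Then $d=|\mathcal X|$ and $D\le2s$.
- The class $\{1,2\}^{\mathcal X}$ has $D=0$. Adding the constant policy 3 gives $D=|\mathcal X|$.

If $D=0$, the class uses at most two arms at each context, and showing them gives no regret. We assume $D\ge1$ from now on.

## 3 Literature review and our contributions

### 3.1 Related work

Without contexts, Chen and Frazier [10] showed that weak regret can be bounded independently of $T$. The optimal worst-case order was established in [17]. Recent work treats weak regret jointly with identification [22] and studies the role of the full gap matrix in identification [18].

With contexts, Dudík et al. [11] obtained strong regret $O(\sqrt{KT\log|\Pi|})$ by sparring, a technique due to [1]. Saha and Krishnamurthy [19] gave efficient algorithms when a regression class contains the preference function. For linear utility models, Bengs, Saha and Hüllermeier [6] showed that a worst-case lower bound for strong regret also holds for weak regret. The bounds for general reward classes in [5, 20] use a link function and an eluder dimension. In ordinary contextual bandits, logarithmic regret under a gap requires a bounded star number [12].

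List learning [9] also allows several predictions, but it reveals the true label. Its dimensions do not answer our question. In the third example above, one revealed label would suffice to choose a correct pair forever. To our knowledge, no earlier work characterizes weak regret for general policy classes.

We use several known tools. The Prod update and its version with several learning rates come from [8, 13]. Turning a forecaster with few mistakes into experts follows [4, 23], and our forecaster uses the one-inclusion idea of [14]. Lemma F.1 adapts a counting argument of [2]. Square-root exploration comes from [3], and the use of decoupled exploration for weak regret comes from [17]. Our lower bounds use moment matching [15] and a sign argument in the spirit of [16].

### 3.2 Main contributions

We address two questions.

**(i) What is the minimax weak regret of a given class?** Over Condorcet environments, Theorems 4.1 and 5.1 give, for every $\Pi$,
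$$c\min\{T,\sqrt{DT}\}\ \le\ \inf_{\text{algorithms}}\ \sup_{\text{environments}}R_T^{(w)}\ \le\ c'\sqrt{KDT}\,\log^5(KT).$$
The condition $D<\infty$ remains necessary for sublinear regret in stationary environments with gap $1/6$. Strong regret, in contrast, is linear whenever $d=\infty$.

The main difficulty is that $D<\infty$ does not make $\pi^*$ learnable. The class need not have a small cover, so the usual reduction to finitely many policies is unavailable.

**(ii) Does the fast rate under a gap survive contexts?** It does for finite classes, and up to logarithmic factors when $d<\infty$. With gap $\delta$, Theorem 4.2 gives $O(K\log|\Pi|/\delta)$ and $O(Kd\log^2(KT)/\delta)$ respectively. No star number or eluder dimension appears. For classes with $D<\infty=d$, the fast rate can fail: every exponent in $(0,1/2]$ occurs at gap $1/8$ (Theorem 5.4).

## 4 Upper Bounds

Both algorithms select distinct arms. Let $q_t(i,j)$ be the conditional probability of selecting the pair $\{i,j\}$, in either order. We estimate $\Delta_t$ by the skew-symmetric matrix whose only nonzero entries are
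$$\hat\Delta_t(I_t,J_t)=-\hat\Delta_t(J_t,I_t)=\frac{X_t-1/2}{q_t(I_t,J_t)}.\tag{1}$$
When $q_t(i,j)>0$, the entry $\hat\Delta_t(i,j)$ has conditional mean $\Delta_t(i,j)$ and second moment $1/(4q_t(i,j))$.

### 4.1 Algorithm 1: Weak Regret Prod

The algorithm rests on an alternative, applied to each context and each pair. If a small panel of policies proposes an arm outside the pair, the panel supplies a bystander, and the choice within the pair is easy to describe. Otherwise, any fixed policy rarely leaves the pair, and showing the pair is nearly safe. We measure the panel size at which one case turns into the other, and use it to decide how often to test.

After an arbitrary first round, the algorithm works in epochs $\{N+1,\dots,2N\}$ for $N=1,2,4,\dots$. We number the rounds of an epoch from $1$ to $N$ and set
$$m=\lceil\log_2(KN)\rceil,\qquad n=1+\lfloor N/(2m)\rfloor.$$
If $N<KDm^5$, the algorithm plays arbitrarily. Otherwise, let $M$ be the largest power of two not exceeding $\sqrt{N/(KDm^5)}$, and put
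$$\mathcal R=\{1,2,4,\dots,M\},\qquad \varepsilon=\frac1{2M},\qquad \eta_r=\frac{\varepsilon r}{K}\quad(r\in\mathcal R).$$
Note that $|\mathcal R|\le m$. From disjoint sets of rounds preceding the epoch, form lists $U_1,\dots,U_m,V_1,\dots,V_m$ of $n-1$ contexts each.

**Panels.** For $G\subseteq\Pi$, write $G(x)=\{h(x):h\in G\}$. A policy $h$ is *new at $x$ for $G$* if $|G(x)|\le2$ and $h(x)\notin G(x)$.

Given a multiset $S$ of $n$ contexts, select $h_1,h_2,\dots$ greedily: $h_{i+1}$ maximizes the number of elements of $S$ at which it is new for $\{h_1,\dots,h_i\}$. Ties are broken by a rule that depends only on the multiset. Define
$$G_r(S)=\{h_1,\dots,h_{3r}\},\qquad L_r(U,x)=G_r(U+x)(x),$$
where $U+x$ is the multiset obtained by adding $x$ to $U$. The sets $L_r(U,x)$ increase with $r$.

**Levels and prices.** For a pair $f$, let
$$\rho(x,f)=\min\{r\in\mathcal R:\ L_r(U_j,x)\not\subseteq f\text{ for all }j\le m\},$$
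with value $2M$ if there is no such $r$. Let $e$ and $e'$ be the pairs with the largest and second largest values $\rho_1\ge\rho_2$, with ties broken in a fixed order. Write $e=\{a,b\}$ with $b\notin e'$. All these objects depend on $x$. Each arm receives a level and a price:

| arm $k$ | $a$ | $b$ | $k\notin e$ |
|---|---|---|---|
| level $\kappa(x,k)$ | $\rho_1$ | $\rho_1$ | $\rho_2$ |
| price $\lambda(x,k)$ | $0$ | $\rho_2$ | $\rho_1$ |

The testing rate is $\gamma=\rho_2/\rho_1$. The context is *idle* if $\rho_1=2M$, and *active* otherwise.

**Experts.** Define $\phi_x^r(k)=k$ if $x$ is active and $\kappa(x,k)=r$, and $\phi_x^r(k)=0$ otherwise. Let $A_t^r=\phi_{x_t}^r([K])$. An expert of level $r$ is a sequence $z$ with $z_t\in A_t^r$, where $0$ means abstention.

Appendix A constructs a prior $Q^r$ on these sequences. Its conditional law for $z_t$ given $z_{<t}$ has full support and depends only on the contexts seen up to round $t$. The weights are
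$$W_t^r(z_{\le t})=Q^r(z_{\le t})\prod_{u<t}\bigl(1+\eta_r\hat g_u(z_u)\bigr),\qquad \hat g_u(0):=0.$$

> **Algorithm 1: WR-PROD (round $t$ of an epoch)**
>
> 1. If $x_t$ is idle, play the pair $e$ and end the round.
> 2. Set $p_t(k)\propto\eta_r\sum_{z_{<t}}W_t^r(z_{<t},k)$, where $r=\kappa(x_t,k)$. Draw $I_t\sim p_t$.
> 3. If $I_t\in e$, then with probability $1-\gamma$ let $J_t$ be the other arm of $e$. In all other cases, draw $J_t$ uniformly from $[K]\setminus\{I_t\}$.
> 4. Play $(I_t,J_t)$. Put $\omega(k,i)=\gamma$ if $\{k,i\}=e$, and $\omega(k,i)=1$ otherwise. For each $k$, compute
> $$\hat g_t(k)=\sum_i p_t(i)\Bigl[\omega(k,i)\hat\Delta_t(k,i)+\varepsilon\lambda(x_t,i)-\varepsilon\lambda(x_t,k)\Bigr].$$

The factor $\omega$ reflects that confusing $a$ with $b$ is harmless unless a test takes place. The prices pay for the variance of the estimates. The matrix in brackets is skew-symmetric, which will keep the total weight constant.

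**Theorem 4.1.** *Let $1\le D<\infty$. In every environment with i.i.d. contexts, for all $\pi\in\Pi$ and $T\ge1$, WR-PROD satisfies*
$$R_T^{(w)}(\pi)\le c\sqrt{KDT}\,\log^5(KT).$$

Assumption 2.1 is not needed here. The proof is in Appendices A and B.

### 4.2 Algorithm 2: Weak Regret EXP4

When the winner can be learned, the second slot can be used entirely for testing. Let $\Pi$ be finite and put $\Lambda=\log\max\{2,|\Pi|\}$.

> **Algorithm 2: WR-EXP4 (round $t$)**
>
> 1. Set $\eta_t=\sqrt{\Lambda/(\Lambda K^2+\sum_{u<t}v_u)}$ and
> $$p_t(k)\propto\sum_{h\in\Pi:\,h(x_t)=k}\exp\Bigl(\eta_t\sum_{u<t}\hat g_u(h(x_u))\Bigr).$$
> 2. Put $Z_i=\sum_{k\ne i}\sqrt{p_t(k)}$ and $v_t=\sum_ip_t(i)Z_i^2$.
> 3. Draw $I_t\sim p_t$. Given $I_t=i$, draw $J_t=k\ne i$ with probability $\frac1{2(K-1)}+\frac{\sqrt{p_t(k)}}{2Z_i}$, or uniformly if $Z_i=0$.
> 4. Play $(I_t,J_t)$ and compute $\hat g_t(k)=\sum_ip_t(i)\hat\Delta_t(k,i)$.

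For a class with $d<\infty$, we restart this algorithm on each epoch $\{N+1,\dots,2N\}$. It is run on one representative of each restriction of $\Pi$ to $x_1,\dots,x_N$.

**Theorem 4.2.** *Under Assumption 2.1, let $H$ be a constant such that, almost surely and for every $t$,*
$$\sum_{k\ne\pi^*(x_t)}\frac1{\Delta_t(\pi^*(x_t),k)}\le H.$$

*(a) If $\Pi$ is finite, WR-EXP4 satisfies $R_T^{(w)}\le18H\log|\Pi|$, even for adversarial contexts.*

*(b) If $d<\infty$ and contexts are i.i.d., the restarted version satisfies $R_T^{(w)}\le cHd\log^2(KT)$.*

The algorithm does not need $H$ or $T$. With gap $\delta$, one can take $H=K/\delta$. The proof is in Appendix C.

## 5 Lower Bounds

**Theorem 5.1.** *Let $\Pi$ be any class with $D\ge1$. Fix an algorithm and a horizon $T$.*

*(a) Some Condorcet environment gives $R_T^{(w)}\ge c\min\{T,\sqrt{DT}\}$.*

*(b) If $D\le T$ and $\alpha>0$, some stationary Condorcet environment gives $R_T^{(w)}\ge c_\alpha D^{1/2-\alpha}\sqrt T$. Here $c_\alpha>0$ depends only on $\alpha$.*

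*(c) If $D\ge T^2$, some stationary Condorcet environment with gap $1/6$ gives $R_T^{(w)}\ge T/48$.*

The proof is in Appendix D. Together with Theorem 4.1, part (c) gives the characterization.

**Corollary 5.2.** *For i.i.d. contexts, the following are equivalent.*

1. *$D<\infty$.*
2. *The minimax weak regret over Condorcet environments is $\tilde O(\sqrt T)$.*
3. *The minimax weak regret over stationary Condorcet environments with gap $1/6$ is $o(T)$.*

The next statement provides points of comparison. Its arguments are standard, and part (c) is a dueling version of the star-number obstruction of [12].

**Proposition 5.3.** *For every algorithm and every $T$, each of the following holds in some stationary Condorcet environment.*

*(a) $R_T^{(s)}\ge c\min\{T,\sqrt{dT}\}$.*

*(b) If $\Pi$ consists of all policies on $n$ contexts and $0<\delta\le1/4$, then $R_T^{(w)}\ge c\min\{\delta T,Kn/\delta\}$, with gap $\delta$.*

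*(c) Let $n=\lfloor\sqrt T\rfloor$. Suppose there are $n$ contexts and policies $h_0,\dots,h_n\in\Pi$ such that, on these contexts, $h_i$ differs from $h_0$ exactly at the $i$-th one. Then $R_T^{(s)}\ge n/32$, with gap $1/4$.*

In part (b), $D=n$. Hence the factor $\sqrt K$ in Theorem 4.1 is needed for some classes, and Theorem 4.2(a) is tight for them up to $\log K$.

Part (c) applies to the linear policies $x\mapsto\arg\max_k\langle\theta_k,x\rangle$ on $\mathbb Q^3$: take contexts on a circle in the plane where the last coordinate is 1. This class has $d<\infty$ [21]. At gap $1/4$, its minimax weak regret is therefore $O(\log^2T)$, while its minimax strong regret is $\Omega(\sqrt T)$.

Finally, let $\mathfrak R_T(\Pi)$ be the minimax weak regret over stationary Condorcet environments with gap $1/8$. Define its exponent as $\limsup_T\log(1+\mathfrak R_T(\Pi))/\log T$.

**Theorem 5.4.** *The exponent is $1$ if $D=\infty$, at most $1/2$ if $D<\infty$, and $0$ if $d<\infty$. For each $\chi\in(0,1/2]$, there is a class with $K=3$, $D=1$ and $\mathfrak R_T(\Pi)=T^{\chi+o(1)}$. The possible exponents are thus exactly $[0,1/2]\cup\{1\}$.*

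Proposition 5.3 and Theorem 5.4 are proved in Appendix E.

## 6 Conclusion and limitations

For i.i.d. contexts and finitely many arms, the bystander dimension decides whether the minimax weak regret is sublinear. It also determines the rate up to $\sqrt K$ and logarithmic factors, when preferences may depend on the past.

For stationary preferences, our general lower bound loses a further factor $D^\alpha$, and we do not know whether this loss is necessary. The logarithmic factors are not optimized. WR-PROD maintains exponentially many weights, and we report no experiments. Efficient algorithms and a characterization for adversarial contexts remain open.

# Appendix

## A Preliminary results for Algorithm 1

Fix $\pi\in\Pi$ and an epoch with $N\ge KDm^5$. Write $y_t=\pi(x_t)$ and $z_t^r=\phi_{x_t}^r(y_t)$. This appendix involves only the contexts, not the duels.

### A.1 A fixed policy pays small prices

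**Lemma A.1.** $\mathbb E\,\lambda(x_t,y_t)\le3m^2$.

*Proof.* In the greedy construction, the successive maxima are nonincreasing. Their sum is at most $3n$, because each element of $S$ is counted at most three times. Hence any policy is new for $G_r(S)$ at no more than $n/r$ elements of $S$.

Let $E_{r,j}$ be the event that $\pi$ is new at $x_t$ for $G_r(U_j+x_t)$. Exchangeability gives $\mathbb P(E_{r,j})\le1/r$.

Suppose that $y_t\notin f$ and $\rho(x_t,f)=2r$ with $r\in\mathcal R$. Then $L_r(U_j,x_t)\subseteq f$ for some $j$, so $E_{r,j}$ holds. Every nonzero price of an arm equals $\rho(x_t,f)$ for a pair $f$ that omits this arm. Therefore
$$\lambda(x_t,y_t)\le1+\sum_{r\in\mathcal R}\sum_{j\le m}2r\,\mathbf 1_{E_{r,j}}.$$
The right-hand side has expectation at most $1+2m^2$. ∎

### A.2 Construction of the priors

Fix $r\in\mathcal R$. A pair $\{i,i'\}$ is *separated at $x$* if $\phi_x^r(i)\ne\phi_x^r(i')$. A set $L\subseteq[K]$ *covers* $x$ if it is contained in no pair separated at $x$. We use two facts.

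**(F1)** Every $L_r(U_j,x)$ covers $x$. Indeed, a separated pair $f$ contains an arm $k$ of level $r$. If $k\in e$, then $\rho(x,f)\le\rho_1=r$. Otherwise $f\ne e$, and $\rho(x,f)\le\rho_2=r$.

**(F2)** The family of separated pairs belongs to a fixed collection of at most $K^2$ families. Indeed, it consists of the pairs meeting $\{k:\phi_x^r(k)\ne0\}$. This set is empty, all of $[K]$, a pair, or the complement of a pair.

We now define a forecast $\hat z_t\in A_t^r$ for every sequence $z_{<t}$. Let $s=\lfloor(t-1)/(2m)\rfloor\le n-1$. For each $j\le m$, define the following objects.

- $B_j$ is the block of rounds $\{(j-1)s+1,\dots,js\}$.
- $S_j$ consists of the contexts of $B_j$ and the first $n-1-s$ contexts of $V_j$.
- $C_j$ is the set of distinct contexts $x$ appearing in $B_j\cup\{t\}$ such that $G_r(S_j+x_t)(x)$ covers $x$.
- $F_j$ is the set of functions $x\mapsto\phi_x^r(h(x))$ on $C_j$, for $h\in\Pi$. We order it by Lemma F.2, using a rule that depends only on $F_j$.

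If $x_t\in C_j$, block $j$ takes the last $\psi\in F_j$ such that $\psi(x_u)=z_u$ for all $u\in B_j$ with $x_u\in C_j$. It predicts $\psi(x_t)$. The forecast $\hat z_t$ follows the first block with $x_t\in C_j$. If there is no such block or no such $\psi$, it is the smallest element of $A_t^r$. Set
$$Q^r(z_t\mid z_{<t})=\Bigl(1-\frac1N\Bigr)\mathbf 1\{z_t=\hat z_t\}+\frac1{N|A_t^r|}.$$

**Lemma A.2.** *The code length $\mathcal L_r=-\log Q^r(z^r_{\le N})$ satisfies $\mathbb E\mathcal L_r\le c\,rDm^6$.*

*Proof.* We bound the number of mistakes of the forecast along $z^r$.

*Size of $F_j$.* Suppose a subset of $C_j$ is shattered along separated pairs. At each of its points, some member of $G_r(S_j+x_t)$ avoids the pair. One member can do so at no more than $D$ of these points. The subset therefore has size at most $3rD$. Lemma F.1 gives
$$\log_2|F_j|\le(3rD+1)\log_2^2(2nK^2)\le16rDm^2.$$

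*Some block predicts.* Given $x_t$, the $2m$ sets $L_r(U_j,x_t)$ and $L_r(S_j,x_t)$ are i.i.d. Fix a family of pairs, and let $\theta$ be the probability that such a set is contained in none of them. The probability that the first $m$ sets all have this property and the last $m$ all lack it is $\theta^m(1-\theta)^m\le4^{-m}$. By (F1) and (F2), the probability that $x_t$ lies in no $C_j$ is at most $K^24^{-m}\le N^{-2}$.

*A block rarely errs.* Condition on the contexts preceding the epoch and on the multiset of contexts in $B_j\cup\{t\}$. This determines $C_j$ and the ordered set $F_j$. The context $x_t$ is uniform among the $s+1$ elements of the multiset.

Let $\psi^*\in F_j$ be the function given by $\pi$. If block $j$ predicts wrongly, then $x_t$ has multiplicity one, and a later function differs from $\psi^*$ at $x_t$ only. By Lemma F.2, this has probability at most $\log_2|F_j|/(s+1)$.

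Since $s+1\ge t/(2m)$, a union bound gives
$$\mathbb P(\hat z_t\ne z_t^r)\le N^{-2}+\frac{32rDm^4}{t}.$$
The expected number of mistakes is thus at most $1+32rDm^5$. Each mistake adds at most $\log(NK)\le m$ to $\mathcal L_r$. The other rounds together add at most $-N\log(1-1/N)\le2$. ∎

## B Proof of Theorem 4.1

Let $\mathbb E_t$ denote expectation given the past, $x_t$ and $\Delta_t$. Put $\ell_t=\min\{\Delta_t(y_t,I_t),\Delta_t(y_t,J_t)\}$.

**Lemma B.1.** *In an active round, $\sum_kp_t(k)\hat g_t(k)=0$ and $|\eta_{\kappa(x_t,k)}\hat g_t(k)|\le1/2$ for every $k$. Moreover,*
$$\mathbb E_t\ell_t\le\mathbb E_t\bigl[\hat g_t(y_t)-\eta_{\kappa(x_t,y_t)}\hat g_t(y_t)^2\bigr]+2\varepsilon\lambda(x_t,y_t).$$

*Proof.* We drop $t$ and $x_t$ from the notation. The first claim follows from skew-symmetry. Write $\bar\lambda=\sum_ip(i)\lambda(i)$ and $\hat g=\xi+\zeta$, where
$$\xi(k)=\sum_ip(i)\omega(k,i)\hat\Delta(k,i),\qquad \zeta(k)=\varepsilon(\bar\lambda-\lambda(k)).$$
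At most one term of $\xi(k)$ is nonzero. For $k\ne i$, the sampling rule gives $q(i,k)\ge p(i)/K$ if $i\notin e$, and $q(i,k)\ge\gamma p(i)/K$ if $i\in e$.

If $k\notin e$, then $\kappa(k)=\gamma\rho_1$, $|\xi(k)|\le K/(2\gamma)$ and
$$\kappa(k)\,\mathbb E_t\xi(k)^2\le\gamma\rho_1\frac K{4\gamma}=\frac K4\lambda(k).$$
If $e=\{k,k'\}$, then $\kappa(k)=\rho_1$, $|\xi(k)|\le K/2$ and
$$\kappa(k)\,\mathbb E_t\xi(k)^2\le\frac K4\Bigl(\rho_2\,p(k')+\rho_1\sum_{i\notin e}p(i)\Bigr).$$
The last parenthesis equals $\bar\lambda$ for $k=a$, and is at most $\lambda(b)+\bar\lambda$ for $k=b$.

Let $\eta=\varepsilon\kappa(k)/K$. The round is active, so $\varepsilon\rho_1\le1/2$. In all cases,
$$\eta|\xi(k)|\le\frac14,\qquad \eta|\zeta(k)|\le\frac{(\varepsilon\rho_1)^2}K\le\frac1{12},\qquad \eta\,\mathbb E_t\xi(k)^2\le\frac\varepsilon4(\lambda(k)+\bar\lambda).$$
This proves the second claim. Since $|\zeta(k)|\le\varepsilon(\lambda(k)+\bar\lambda)$, it also gives
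$$\eta\,\mathbb E_t\hat g(k)^2\le2\eta\,\mathbb E_t\xi(k)^2+2\eta\,\zeta(k)^2\le\varepsilon(\lambda(k)+\bar\lambda).\tag{2}$$

Given $I=i$, the loss is at most $\Delta(y,i)$. If $\{y,i\}=e$, then with probability $1-\gamma$ the algorithm sets $J=y$ and the loss is at most zero. Whatever the signs of the entries,
$$\mathbb E_t\ell\le\sum_ip(i)\omega(y,i)\Delta(y,i)=\mathbb E_t\hat g(y)-\varepsilon\bar\lambda+\varepsilon\lambda(y).$$
Combining this with (2) for $k=y$ proves the last claim. ∎

By induction and Lemma B.1, all weights stay positive. The total weight over all levels starts at $|\mathcal R|$. Extending the sequences according to the priors preserves it. The update in an active round changes it by a multiple of $\sum_kp_t(k)\hat g_t(k)=0$, and all experts abstain in idle rounds. Hence, for every $r$ and $N'\le N$,
$$\sum_{t\le N'}\log\bigl(1+\eta_r\hat g_t(z_t^r)\bigr)\le\mathcal L_r+\log m.$$

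Use $\log(1+v)\ge v-v^2$ for $v\ge-1/2$, divide by $\eta_r$ and sum over $r$. In an active round, $z_t^r$ is nonzero only for $r=\kappa(x_t,y_t)$, where it equals $y_t$. Therefore
$$\sum_{t\le N',\ x_t\text{ active}}\bigl[\hat g_t(y_t)-\eta_{\kappa(x_t,y_t)}\hat g_t(y_t)^2\bigr]\le\sum_{r\in\mathcal R}\frac{\mathcal L_r+\log m}{\eta_r}.$$

In an idle round, $\ell_t\le\frac12\mathbf 1\{y_t\notin e\}\le2\varepsilon\lambda(x_t,y_t)$. Lemmas A.1, A.2 and B.1 now give
$$\mathbb E\sum_{t\le N'}\ell_t\le\frac{3Nm^2}{M}+cMKDm^7\le c'\sqrt{KDN}\,m^{9/2}.$$
The same bound holds when $N<KDm^5$, since the epoch then costs at most $N/2$. Summing over the epochs with $N<T$ and adding the first round proves the theorem. ∎

## C Proof of Theorem 4.2

Run WR-EXP4 on a finite class $\Pi'$, which need not contain $\pi^*$. Put
$$y_t=\pi^*(x_t),\qquad r_t=\sum_ip_t(i)\Delta_t(y_t,i),\qquad \bar R=\mathbb E\sum_{t\le T}r_t,\qquad V_t=\sum_{u\le t}v_u.$$
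Since $I_t\sim p_t$, we have $R_T^{(w)}\le\bar R$.

**Exponential weights.** We have $|\hat g_t(k)|\le K$, $\eta_t\le1/K$ and $\sum_kp_t(k)\hat g_t(k)=0$. The bound $q_t(i,k)\ge p_t(i)\sqrt{p_t(k)}/(2Z_i)$, valid when $Z_i>0$, gives
$$\mathbb E_t\sum_kp_t(k)\hat g_t(k)^2\le v_t/2.$$
Define
$$\Phi_t(\eta)=\frac1\eta\log\Bigl(\frac1{|\Pi'|}\sum_{h\in\Pi'}\exp\Bigl(\eta\sum_{u\le t}\hat g_u(h(x_u))\Bigr)\Bigr).$$
This function is nondecreasing in $\eta$, and $\eta_t$ is nonincreasing in $t$. Since $e^v\le1+v+v^2$ for $v\le1$,
$$\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)\le\eta_t\sum_kp_t(k)\hat g_t(k)^2.$$
Also $v_t\le K\le\Lambda K^2$, so $\sum_t\eta_tv_t\le2\sqrt{\Lambda V_T}$. For every fixed $h\in\Pi'$, we obtain
$$\mathbb E\sum_{t\le T}\hat g_t(h(x_t))\le\mathbb E\Bigl[\frac\Lambda{\eta_T}+\sqrt{\Lambda V_T}\Bigr]\le K\Lambda+2\sqrt{\Lambda\,\mathbb EV_T}.\tag{3}$$

**Self-bounding.** The Cauchy–Schwarz inequality gives $Z_{y_t}^2\le Hr_t$. Moreover, $1-p_t(y_t)\le Z_{y_t}^2$ and $Z_i\le1+Z_{y_t}$. Hence
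$$v_t\le p_t(y_t)Z_{y_t}^2+(1-p_t(y_t))(2+2Z_{y_t}^2)\le4Hr_t.$$
Let $E_h$ be the expected number of rounds with $h(x_t)\ne y_t$. The left side of (3) is at least $\bar R-E_h$. Thus $\bar R\le E_h+K\Lambda+4\sqrt{\Lambda H\bar R}$. Since $H\ge2(K-1)\ge K$,
$$\bar R\le2E_h+18H\Lambda.\tag{4}$$
Taking $\Pi'=\Pi$ and $h=\pi^*$ proves (a).

**Finite Natarajan dimension.** We use two classical facts. First, $\Pi$ has at most $(NK^2)^d$ restrictions to $N$ points [21]. Second, suppose a family of sets has at most $B$ traces on any $2N$ points. Then the probability that $N$ i.i.d. points miss some member of measure greater than $\epsilon$ is at most $2B\,2^{-\epsilon N/2}$ [7].

Apply the second fact to the sets $\{h\ne\pi^*\}$ and integrate over $\epsilon$. The representative that agrees with $\pi^*$ on $x_1,\dots,x_N$ has expected disagreement probability at most $cd\log(KN)/N$. Apply (4) to this representative, conditionally on the past. The epoch costs at most $cHd\log(KN)$. Summing over epochs proves (b). ∎

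## D Proof of Theorem 5.1

Take $n\le D$ contexts shattered with a bystander, and draw contexts uniformly from them. Relabel the arms at each context so that the pair is $\{1,2\}$ and the bystander selects 3.

Arms 1, 2 and 3 beat all other arms with gap $1/2$, and the other arms are tied. A matrix is then described by
$$(u,v,w)=(\Delta(3,1),\Delta(3,2),\Delta(1,2)).$$
Arms 1, 2 and 3 are the Condorcet winner on the respective regions
$$\mathcal C_1=\{u<0<w\},\qquad \mathcal C_2=\{v<0,\ w<0\},\qquad \mathcal C_3=\{u>0,\ v>0\}.$$

Each part compares two possibly random environments. In the *bystander environment*, arm 3 always wins. In the *shattered environment*, the winners $y(x)$ are independent and uniform in $\{1,2\}$. Every realization of either satisfies Assumption 2.1. Some realization has regret at least half the sum of the two average regrets.

### D.1 Proof of (a)

Take $n=\min\{D,T\}$ and $\delta=\frac1{12}\sqrt{n/T}$. In the shattered environment, let $\theta_t(x)$ be the posterior probability that $y(x)=1$ before round $t$. Bayes' rule defines it recursively as a function of the observed duels. With $\theta=\theta_t(x_t)$, choose
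$$(u,v,w)=\begin{cases}\delta(1-\theta)\,(-\theta,\ 2-\theta,\ 1)&\text{if }y(x_t)=1,\\ \delta\theta\,(1+\theta,\ \theta-1,\ -1)&\text{if }y(x_t)=2.\end{cases}$$
These entries have absolute value at most $2\delta\le1/4$, so $\theta$ stays in $(0,1)$. The winner has gap at least $s=\delta\theta(1-\theta)$.

The posterior mean of $(u,v,w)$ is $(s,s,0)$. The bystander environment uses this matrix, computing $\theta$ from the history by the same formula. By induction, the observations have the same law in both environments.

If the learner omits arm 3, it loses at least $s$ in the bystander environment. Otherwise it omits arm 1 or arm 2, and its conditional expected loss in the shattered environment is at least $s\theta(1-\theta)$. The two regrets therefore sum to at least
$$\delta\sum_{t\le T}\mathbb E\bigl[\theta_t(x_t)^2(1-\theta_t(x_t))^2\bigr].$$

For fixed $x$, the process $\theta_t(x)$ is a martingale that moves only at visits to $x$. In an informative duel, the two likelihoods differ by at most $4\delta$ and are at least $1/4$. Each step is thus at most $16\delta\,\theta(1-\theta)\le4\delta$ in absolute value. Hence
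$$\mathbb E(\theta_t(x)-1/2)^2\le16\delta^2T/n\le1/8.$$
Since $x_t$ is independent of the past, $\mathbb E[\theta(1-\theta)]\ge1/8$. By Jensen's inequality, the two regrets sum to at least $\delta T/64$. ∎

### D.2 Proof of (b)

**Lemma D.1.** *For every $k\ge1$, there are finitely supported probability measures $\mu,\nu$ on $(-1,1)^3$ with the same moments of total degree at most $k$, such that $\mu(\mathcal C_3)=1$ and $\nu(\mathcal C_1)=\nu(\mathcal C_2)=1/2$.*

*Proof.* Restrict the regions to $(-1,1)^3$. Map each point to its vector of nonconstant monomials of degree at most $k$. Suppose the images of $\mathcal C_3$ and $\mathcal C_1\cup\mathcal C_2$ have disjoint convex hulls. A separating hyperplane gives a nonzero polynomial $f$ with $f\ge0$ on $\mathcal C_3$ and $f\le0$ on $\mathcal C_1\cup\mathcal C_2$. Write
$$f=u^j\bigl(f_0(v,w)+uf_1(u,v,w)\bigr),\qquad f_0\not\equiv0.$$

Choose $v,w\in(0,1)$ with $f_0(v,w)\ne0$. As $u$ crosses zero, the point passes from $\mathcal C_1$ to $\mathcal C_3$, so $j$ is odd. Now choose $v,w\in(-1,0)$ with $f_0(v,w)\ne0$. The point stays in $\mathcal C_2$, so $j$ is even. This is a contradiction.

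The convex hulls therefore meet, which gives measures with equal moments. Symmetrize both under $(u,v,w)\mapsto(v,u,-w)$. This map preserves $\mathcal C_3$ and exchanges $\mathcal C_1$ with $\mathcal C_2$. ∎

Choose $k$ with $1/(k+1)\le\alpha$. Let $\beta>0$ be the smallest gap of the winner over the other two arms, on the supports of $\mu$ and $\nu$. Take
$$n=D,\qquad \tau=\frac{D^{-1/(k+1)}}{272},\qquad \delta=\frac\tau2\sqrt{D/T}.$$
Draw the matrices of the contexts independently as $\delta$ times a sample from $\mu$ in the bystander environment, and from $\nu$ in the shattered environment.

Fix $t\le T$, and let $n_x$ count the visits to $x$ before round $t$. Generate the feedback at $x$ from a table of $n_x$ signs for each of the three pairs in $\{1,2,3\}$. Other duels carry no information. Given the matrix, the table has density $\prod_i(1+2\delta\vartheta_i\sigma_i)$ with respect to uniform signs $(\sigma_i)$. Here $\vartheta_i$ is the relevant coordinate of the sample.

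Expand this product in the orthonormal basis of products of signs. After averaging over $\mu$ or $\nu$, the coefficients of degree at most $k$ agree. The squared $L^2$ distance between the two averaged densities is therefore at most
$$4\sum_{j>k}\binom{3n_x}{j}(\tau^2D/T)^j\le4\tau^{2k+2}(1+D/T)^{3n_x}.$$
Since $D\le T$, we have $\mathbb E(1+D/T)^{3n_x}\le(1+7/T)^T\le e^7$.

Total variation is at most half the $L^2$ distance. Summing over contexts, the laws of $(I_t,J_t)$ in the two environments are within $e^{7/2}D\tau^{k+1}\le1/8$.

In the shattered environment, now replace the table of context $x_t$ by uniform signs. By the same expansion, this changes the joint law of $(y(x_t),I_t,J_t)$ by at most $e^{7/2}\tau/2\le1/16$. After the replacement, $y(x_t)$ is independent of the selected arms. A duel containing arm 3 then omits the winner with probability at least $1/2$.

Let $p$ be the probability of showing arm 3 at round $t$ in the bystander environment. The probabilities of omitting the winner in the two environments sum to at least
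$$(1-p)+\frac12\Bigl(p-\frac18-\frac1{16}\Bigr)-\frac1{16}\ge\frac14.$$
Each omission costs at least $\delta\beta$. Some realization therefore has regret at least $\delta\beta T/8\ge c_\alpha D^{1/2-\alpha}\sqrt T$. ∎

### D.3 Proof of (c)

Take $n=T^2$. The bystander environment uses $(1,1,0)/6$. The shattered environment uses $(-1,3,1)/6$ when arm 1 wins and $(3,-1,-1)/6$ when arm 2 wins. The first matrix is the average of the other two, and all three have gap $1/6$.

With probability at least $1/2$, no context repeats. Given such a sequence, the observations have the same law in both environments, and $y(x_t)$ is independent of $(I_t,J_t)$. Omitting arm 3 costs at least $1/6$ in the bystander environment. Showing it costs at least $1/12$ on average in the shattered environment. The two regrets sum to at least $T/24$. ∎

## E Proofs of Proposition 5.3 and Theorem 5.4

### E.1 Proof of Proposition 5.3

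**Parts (a) and (b).** Use $n$ equally likely contexts. At each, draw the winner independently and uniformly from a set of $k$ candidates. It beats all arms by $\delta\le1/4$, and the other arms are tied.

Fix a context $x$ and condition on the other winners. Let $\mathbb P_i$ be the law of the first $t-1$ rounds when $i$ wins at $x$, and let $\mathbb P_0$ be the law when all arms tie at $x$. Let $N_i$ count the duels involving $i$ at $x$. The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le\frac83\delta^2\,\mathbb E_0N_i$, and $\sum_i\mathbb E_0N_i\le2(t-1)/n$.

By Pinsker's inequality, the average total variation is at most $1/6$ when $t-1\le nk/(96\delta^2)$. In these rounds, $I_t$ is the winner with probability at most $1/k+1/6$. The winner is shown with probability at most $2/k+1/6$.

For (a), take a shattered set of size $n=\min\{d,T\}$, with $k=2$ and $\delta=\frac14\sqrt{n/T}$. For (b), take $k=K\ge3$. In both cases, each of these rounds costs at least $\delta/6$ on average, which gives the claims.

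**Part (c).** Use the $n$ contexts uniformly. Let $h_0$ win everywhere with gap $1/4$. Call a round a *probe* if an arm other than $h_0(x_t)$ is shown. A probe has strong loss at least $1/8$. If the regret is below $n/32$, some context, say the $i$-th, is never probed with probability at least $3/4$.

Change the matrix at that context so that $h_i$ wins with gap $1/4$. Self-duels are uninformative, so the probability of never probing it is unchanged. With probability at least $1/2$, it is visited at least $\lfloor T/n\rfloor\ge n$ times. The strong regret in the new environment is at least $n/16$. ∎

### E.2 Proof of Theorem 5.4

The first sentence of the theorem follows from Theorems 5.1(c), 4.1 and 4.2(b).

Fix $\chi\in(0,1/2]$ and put $s=\chi/(1-\chi)$. Let $\Gamma$ be the disjoint union of the bipartite graphs $\Gamma_V$ of Lemma F.3. By superadditivity, any $v$ vertices of $\Gamma$ span at most $Cv^{1+s}$ edges.

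The contexts are the edges of $\Gamma$. A policy is specified by a vertex, its *centre*, and a subset of the edges at that vertex. On this subset, it selects arm 2 if the centre is a left vertex and arm 3 if it is a right vertex. It selects arm 1 elsewhere.

**Dimension.** A single edge admits all three arms, so $D\ge1$. No policy uses both 2 and 3. On a shattered set of size at least two, the pairs are therefore all $\{1,2\}$ or all $\{1,3\}$. If there is also a bystander, the edges share both a left vertex and a right vertex. This is impossible, so $D=1$.

**Upper bound.** Consider a subgraph with at most $t$ edges, $v$ vertices and minimum degree $j$. Then $jv\le2t$ and $j\le2Cv^s$, so $j\le4Ct^\chi$. By repeatedly removing a vertex of minimum degree, we can orient $\{x_1,\dots,x_t\}$ with out-degrees at most $4Ct^\chi$. We do so by a rule that depends only on this set.

When an edge first appears, assign it the pair $\{1,3\}$ if it points out of its left end, and $\{1,2\}$ otherwise. Play this pair for the first $\lceil32\log T\rceil$ visits to the edge. Afterwards, play the empirical winner together with the third arm.

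If the assigned pair contains the winner, Hoeffding's inequality shows that the winner is dropped with probability at most $1/T$. These errors cost at most 1 in total. If the pair omits the winner, only the initial visits are costly.

The second case requires the edge to point out of the centre of $\pi^*$. By exchangeability, $x_t$ is a first appearance with this property with probability at most $4Ct^{\chi-1}$. Hence $\mathfrak R_T(\Pi)=O(T^\chi\log T)$.

**Lower bound.** Fix $\alpha>0$ and an integer $k>1/\alpha$. Let $\mu_1$ be uniform on a three-dimensional box of matrices in which arm 1 wins with gap $1/8$. For $i=2,3$, fix a matrix $M_i$ in which arm $i$ wins with gap $1/8$.

Evaluation at $M_i$ is a linear form on polynomials of degree at most $k$. It can therefore be written as $f(M_i)=\int f\psi_i\,d\mu_1$ for a polynomial $\psi_i$. For a small enough $\epsilon\in(0,1/2]$, both
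$$\mu_i=\epsilon\,\delta_{M_i}+(1-\epsilon\psi_i)\mu_1,\qquad i=2,3,$$
are probability measures, where $\delta_{M_i}$ is the point mass. They have the same moments as $\mu_1$ up to degree $k$.

Let $V=\lceil T^{(1+\alpha)(1-\chi)}\rceil$. Draw contexts uniformly from the edges of $\Gamma_V$, which number at least $T^{1+\alpha}/2$. Choose a centre uniformly among its $2V$ vertices. Draw the matrices independently. At the edges of the centre, use $\mu_2$ if it is a left vertex and $\mu_3$ otherwise. At all other edges, use $\mu_1$. Every realization is a stationary Condorcet environment with gap $1/8$.

Fix $t\le T$. Some edge appears more than $k$ times with probability at most $2^kT^{1-\alpha k}$. The edge $x_t$ has appeared before with probability at most $2T^{-\alpha}$. For large $T$, neither happens with probability at least $1/2$.

Condition on such a context sequence. The likelihood of the past has degree at most $k$ in each matrix and does not involve the matrix at $x_t$. By moment matching, the past is independent of the centre and of that matrix. Each arm is then the winner with probability at least $\epsilon/(2V)$, and the learner must omit one arm. Therefore
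$$\mathfrak R_T(\Pi)\ge\frac{\epsilon T}{32V}=\Omega(T^{\chi-\alpha}).$$
Since $\alpha$ is arbitrary, the proof is complete. ∎

## F Technical results

**Lemma F.1.** *Let $C$ be a set of at most $n$ contexts, and let $\phi_x$ be a map on $[K]$ for each $x\in C$. Call a pair separated at $x$ if $\phi_x$ takes two values on it. Suppose no subset of size greater than $v$ is shattered along separated pairs. Then $F=\{(\phi_x(h(x)))_{x\in C}:h\in\Pi\}$ satisfies*
$$\log_2|F|\le(v+1)\log_2^2(2nK^2).$$

*Proof.* Put $B=2nK^2$, and select one policy for each element of $F$. For a set $\mathcal H$ of selected policies, let $\sigma(\mathcal H)$ count the choices of a subset of $C$ and separated pairs along which $\mathcal H$ shatters it. The empty subset is included. By assumption, $\sigma(\mathcal H)\le B^v$.

We show by induction that $|\mathcal H|\ge B^j$ implies $\sigma(\mathcal H)\ge2^j$. This is clear for $j=0$. For $j\ge1$, form at least $|\mathcal H|/3$ disjoint couples of policies. The values of each couple form a separated pair at some context. At least $|\mathcal H|/B$ couples share the same context $x$ and pair $\{i,i'\}$.

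The subfamilies $\mathcal H_i$ and $\mathcal H_{i'}$ taking these values at $x$ each have at least $B^{j-1}$ members. Neither shatters a set containing $x$. Any choice shattered by both extends, by adding $x$ and $\{i,i'\}$, to one shattered by $\mathcal H$. Hence $\sigma(\mathcal H)\ge\sigma(\mathcal H_i)+\sigma(\mathcal H_{i'})\ge2^j$.

It follows that $|F|<B^{v\log_2B+1}$. ∎

**Lemma F.2.** *A finite nonempty set $F$ of functions on a finite domain can be ordered with the following property. For each $\psi\in F$, there are at most $\log_2|F|$ points $x$ such that some later function differs from $\psi$ at $x$ only.*

*Proof.* Call $x$ sensitive for $\psi$ in $F'\subseteq F$ if another member of $F'$ differs from $\psi$ at $x$ only.

If every member of a nonempty $F'$ has at least $v$ sensitive points, then $|F'|\ge2^v$. To see this for $v\ge1$, split $F'$ according to the value at one sensitive point. There are at least two parts, and every member keeps at least $v-1$ sensitive points within its part. The claim follows by induction.

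Every nonempty $F'$ thus has a member with at most $\log_2|F|$ sensitive points. Remove such members one at a time, and order $F$ by time of removal. ∎

**Lemma F.3.** *For every $s\in(0,1]$, there is $C\ge1$ with the following property. For each $V\ge8$, some bipartite graph $\Gamma_V$ with $V$ vertices on each side has at least $V^{1+s}/2$ edges, while any $v$ of its vertices span at most $Cv^{1+s}$ edges.*

*Proof.* For $s=1$, take the complete bipartite graph. Otherwise, include each edge independently with probability $V^{s-1}$, and let $C=\max\{11,1/(1-s)\}$. By Chebyshev's inequality, there are enough edges with probability at least $1/2$.

For $1\le v\le2V$, put $j=Cv^s$. By the Chernoff bound, some $v$ vertices span at least $jv$ edges with probability at most
$$\binom{2V}{v}\Bigl(\frac{evV^{s-1}}j\Bigr)^{jv}\le\Bigl[\frac{2eV}v\,2^{-j}\Bigl(\frac v{2V}\Bigr)^{(1-s)j}\Bigr]^v\le(e\,2^{-11})^v.$$
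The sum over $v\ge1$ is less than $1/2$, so a graph with both properties exists. ∎
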